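# Subspace clustering of dimensionality-reduced data without subspace embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering (SSC) and thresholding based subspace clustering (TSC) are known to tolerate a random projection of the data if the projection is nearly isometric on the underlying subspaces. We show that this requirement can be dropped. A bound on an average distortion suffices, so the projection may annihilate some directions and stretch others. For hashing matrices, which have one nonzero entry per column, existing guarantees need a target dimension at least quadratic in the subspace dimension $d$. We reduce this to order $d\log N/\log\rho$ for SSC, where $N$ is the number of points and $\rho$ the sampling density, provided that $d$ exceeds a fixed power of $\log N$. An analogous result holds for TSC, and both orders are optimal. SSC has to be run with a tolerance in its equality constraint: without one, order $d^2$ is necessary. The main tool is a delocalization bound for the Lasso residual with an ill-conditioned random dictionary.

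## I. Introduction

Many high-dimensional data sets lie near a union of low-dimensional subspaces. Subspace clustering asks which points belong to the same subspace, when the subspaces themselves are unknown. To save memory and time, one often multiplies all points by a matrix $\Phi\in\mathbb R^{p\times m}$, $p\ll m$, and clusters their images.

Heckel, Tschannen, and Bölcskei [1], [2] analyzed this procedure for SSC [3] and TSC [4], building on Soltanolkotabi and Candès [5]. They assume the Johnson–Lindenstrauss (JL) inequality

$$\mathrm P\big[\,|\|\Phi y\|^2-\|y\|^2|\ge t\|y\|^2\big]\le 2e^{-\tilde c t^2p}.\tag{1}$$

For $d$-dimensional subspaces with about $\rho d$ points each, their SSC guarantee requires affinities $O(\sqrt{\log\rho}/\log N)$ and $p$ of order $d\log^2N/(\tilde c\log\rho)$. Wang, Wang, and Singh [6] treated the Lasso version of SSC, also for noisy and deterministic data. They allow any *subspace embedding*, that is, any map that nearly preserves the norm of every vector in the relevant subspaces. The results on preservation of affinities and principal angles in [7], [8] also concern nearly isometric maps.

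Near-isometry is expensive for the cheapest projections. A *hashing matrix*, or CountSketch [9], has independent columns, each containing a single random sign in a uniformly random row. Applying it costs one addition per nonzero entry of the data. It satisfies (1) only with $\tilde c=O(\log p/p)$, as a vector with two equal nonzero entries shows. Moreover, it embeds arbitrary $d$-dimensional subspaces only if $p$ is at least of order $d^2$ [10], and the guarantee for hashing in [6] is accordingly quadratic in $d$.

One remedy is to use logarithmically many nonzeros per column [11]. The purpose of this paper is to show instead that clustering does not need the embedding property.

*Notation.* We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $[n]=\{1,\dots,n\}$, and $a\wedge b=\min(a,b)$. The letters $c,C$ denote sufficiently small and sufficiently large positive numerical constants, and $a\lesssim b$ means $a\le Cb$.

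## II. Formal problem statement and contributions

We use the data model of [1]. There are $L\ge2$ fixed subspaces $S_\ell\subset\mathbb R^m$ with dimensions $d_\ell$ and orthonormal bases $U_\ell$. Put $V_\ell=\Phi U_\ell$. The set $\mathcal X_\ell$ consists of $n_\ell$ points $V_\ell a$, where the vectors $a$ are uniform on the unit sphere of $\mathbb R^{d_\ell}$ and independent of each other and of $\Phi$. The algorithm receives the $N=\sum_\ell n_\ell$ points without labels. We set $\rho_\ell=(n_\ell-1)/d_\ell$ and

$$\mathrm{aff}_{\max}=\max_{k\ne\ell}\frac{\|U_k^TU_\ell\|_F}{\sqrt{d_k\wedge d_\ell}}.$$

The subscripts min and max on $d,n,\rho$ refer to extrema over $\ell$.

We prove clustering conditions for an arbitrary fixed $\Phi$, which need not even be injective on the subspaces. They allow (1) to be replaced by a second-moment bound. For hashing they reduce the target dimension from quadratic to essentially linear in $d$. They also admit affinities larger than those in [1] by a factor of order $\sqrt{\log N}$ when the subspace dimensions are not too small. Two converse results show that the target dimension for hashing has the right order and that the tolerance in SSC cannot be omitted. Unlike [6], we do not treat noisy or deterministic data.

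Several ingredients come from earlier work. Dual certificates for SSC are from [5], [12]. Frobenius-norm error bounds are familiar from approximate matrix multiplication [13]. Comparing a residual with its leave-out counterpart is a standard device in regression; see, e.g., [14]. In numerical linear algebra, embeddings have been weakened to injections in [15].

## III. SSC and TSC

Let $X=[x_1\dots x_N]$ contain the projected points.

**SSC with tolerance $\eta$.** For each $i$, let $z_i$ be any solution of

$$\text{minimize }\|z\|_1\quad\text{subject to}\quad\|x_i-Xz\|\le\eta\|x_i\|,\quad (z)_i=0.\tag{2}$$

The case $\eta=0$ is the program analyzed in [1]. For $0<\eta<1$, (2) is the constrained form of the Lasso, and its solutions are nonzero whenever $x_i\ne0$.

**TSC with parameter $q$.** For each $i$, select the $q$ indices $j\ne i$ with the largest $|\langle x_i,x_j\rangle|$. The vector $z_i$ has positive weights at these indices and zeros elsewhere. The values of the weights play no role here.

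Both algorithms apply spectral clustering to the graph $G$ with adjacency matrix $|Z|+|Z|^T$, where $Z=[z_1\dots z_N]$ and absolute values are entrywise. As in [1], [5], [6], our criterion is that $G$ has *no false connections*: no edge joins two different sets $\mathcal X_\ell$. We make no claim about connectivity within the $\mathcal X_\ell$.

## IV. Main results

Call one of the $d_\ell$ singular values $\sigma$ of $V_\ell$, zeros included, *exceptional* if $|\sigma^2-1|>1/2$. The *average distortion* $\delta$ of $\Phi$ is the smallest number such that

$$\|V_k^TV_\ell-U_k^TU_\ell\|_F^2\le\delta^2(d_k\wedge d_\ell),\qquad \sum_{\sigma\text{ exceptional for }V_\ell}(\sigma^2-1)^2\le\delta^2d_{\min}$$

for all $\ell$ and $k\ne\ell$. In particular,

$$\delta\sqrt{d_{\min}}\le\max_{k,\ell}\|U_k^T(\Phi^T\Phi-I)U_\ell\|_F.\tag{3}$$

Let $s=\max_\ell\|V_\ell\|^2$, let $\sigma_*$ be the smallest singular value of all the $V_\ell$, and put

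$$\omega=\mathrm{aff}_{\max}+\delta,\qquad \Omega=\omega+\sqrt{\log N}\,\Big(\omega\wedge\frac{s}{\sqrt{d_{\min}}}\Big).$$

Our main result for SSC is the following.

**Theorem 1.** *Let $\Phi$ be any fixed matrix and $\eta\in\{0\}\cup[1/N,1/2]$. Set $\gamma=\eta$ if $\eta>0$, and $\gamma=\sigma_*\wedge1$ if $\eta=0$. Suppose that $\rho_{\min}\ge\rho_0$, a numerical constant, and that*

$$\Omega\le c\,\gamma\sqrt{\frac{\log\rho_{\min}}{\log N}}.\tag{4}$$

*Then the SSC graph has no false connections with probability at least $1-N^{-1}-\sum_\ell n_\ell e^{-\sqrt{\rho_\ell}\,d_\ell}$.*

The corresponding result for TSC needs no change to the algorithm.

**Theorem 2.** *Let $\Phi$ be any fixed matrix. Suppose that $n_{\min}\ge6q$ and*

$$\Omega\le c\sqrt{\frac{\log(n_{\min}/q)}{\log N}}.\tag{5}$$

*Then the TSC graph has no false connections with probability at least $1-N^{-1}-\sum_\ell n_\ell e^{-\sqrt{n_\ell q}/10}$.*

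Since $\Omega\le2\omega\sqrt{\log N}$, condition (4) follows from

$$\mathrm{aff}_{\max}+\delta\le c\gamma\,\frac{\sqrt{\log\rho_{\min}}}{\log N}.$$

For $\eta>0$ this involves no separate bound on the extreme singular values.

Under the hypotheses of [1, Thm. 1], the matrices in (3) have small spectral norm with high probability. There are then no exceptional singular values, $\sigma_*\ge1/\sqrt2$, and $\delta$ is at most that spectral norm. Thus the case $\eta=0$ contains [1, Thm. 1] up to numerical constants. If also $d_{\min}\ge C\log^2N$, it replaces $\log N$ in that theorem by $\sqrt{\log N}$.

We next turn to random projections that need not satisfy (1). For SSC with $\eta\in[1/N,1/2]$, assume $\rho_{\min}\ge\rho_0$ and write $R=\eta\sqrt{\log\rho_{\min}/\log N}$. For TSC, assume $n_{\min}\ge6q$, write $R=\sqrt{\log(n_{\min}/q)/\log N}$, and read $\eta$ as $1$.

**Theorem 3.** *(a) Suppose that $\mathrm E(\|\Phi y\|^2-1)^2\le K/p$ for all unit vectors $y$, and let $\varepsilon>0$. If*

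$$\mathrm{aff}_{\max}+L\,d_{\max}\sqrt{\frac{K}{\varepsilon\,d_{\min}\,p}}\le\frac{cR}{\sqrt{\log N}},$$

*then the conclusion of Theorem 1, respectively Theorem 2, holds with additional failure probability $\varepsilon$.*

*(b) Suppose that the columns of $\Phi$ are independent unit vectors with mean zero and covariance $I/p$, as for a hashing matrix. If*

$$d_{\min}\ge C\eta^{-2}\log^2N\,(\log N+\log^2d_{\max})^2\tag{6}$$

*and*

$$\mathrm{aff}_{\max}+\frac{d_{\max}}{\sqrt{d_{\min}\,p}}\le cR,\tag{7}$$

*then the same conclusion holds with additional failure probability $1/N$.*

Part (a) applies with $K=2$ to hashing with pairwise independent positions and four-wise independent signs. It also applies with $K=2$ to the randomized partial Hadamard matrix, for which [1] loses a factor $\log^4m$ in $p$. Some dependence on $L$ is unavoidable in (a), since hashing $L$ coordinate axes into $p\ll L^2$ rows typically merges two of them.

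For equal dimensions $d$ and fixed $\eta$, condition (6) holds once $d$ is a large multiple of $\log^4N$. Condition (7) then asks for $p$ of order $d\log N/\log\rho_{\min}$ for SSC. If $N$ is polynomial in $d$ and $\rho_{\min}$ is at least a fixed positive power of $d$, then **hashing into $O(d)$ dimensions suffices, even at small constant affinity**.

**Theorem 4.** *Let $\Phi$ be a hashing matrix, $L=2$, $d_1=d_2=d$, and $n_1=n_2=n$.*

*(a) Let $S_1,S_2$ be spanned by disjoint sets of standard basis vectors. Adopt the assumptions preceding Theorem 3, and assume (6) and $p\ge Cd$. Then $G$ has a false connection with probability at least $1/2$ if $p\le cd\log N/\log\rho_1$ for SSC, or $p\le cd\log N/\log(n/q)$ for TSC.*

*(b) For all $n>d\ge2$, $p$, and $\varepsilon>0$, there are subspaces with $\mathrm{aff}_{\max}\le\varepsilon$ for which SSC with $\eta=0$ makes a false connection with probability at least $1-e^{-d(d-1)/(2p)}-d/p-\varepsilon$.*

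By (b), the equality-constrained program can violate the criterion throughout the range $d\ll p\ll d^2$. The false edges in this example may have small weights, so (b) is not a statement about the final clustering error.

## V. Proof of Theorem 1

The proof in [1] uses the pseudo-inverse of $V_\ell$, whose norm $\delta$ does not control. For $\eta>0$ we use a Lasso residual as the certificate instead. Its direction is not uniformly distributed, and the main task is to show that it is nevertheless spread over the singular directions of $V_\ell$.

### A. Preliminaries

Write $\tau=\log N$. We call an event *likely* if it fails with probability at most $N^{-\kappa}$, where $\kappa$ can be any prescribed constant at the cost of changing the other constants. An intersection of polynomially many (in $N$) likely events is likely. The lemmas below use (4) only through $\Omega\le c$, and the constant in (4) is chosen last.

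We use two standard facts about a uniform unit vector $a\in\mathbb R^d$. First, a $1$-Lipschitz function of $a$ exceeds its mean by $t$ with probability at most $2e^{-cdt^2}$. In particular, for a fixed matrix $M$ it is likely that

$$\|Ma\|\lesssim(\|M\|_F+\sqrt\tau\,\|M\|)/\sqrt d.\tag{8}$$

Second, there is a numerical constant $c_0>0$ such that, for unit $w$ and $t\ge1/2$,

$$\mathrm P\big[\,|\langle a,w\rangle|\ge c_0(1\wedge\sqrt{t/d})\big]\ge e^{-t}.\tag{9}$$

Each $V_k$ has at most $4\delta^2d_{\min}$ exceptional singular values, so $s\ge1/2$. If any exceptional value exists, then $\delta\sqrt{d_{\min}}\ge\max(1/2,s-1)\ge s/3$. In that case

$$s\sqrt{\tau/d_{\min}}\le3\Omega.\tag{10}$$

Also, every singular value satisfies

$$\sigma^2\le\tfrac32+2(\sigma^2-1)^2\,\mathbf 1\{\sigma\text{ exceptional}\}.\tag{11}$$

Fix $\ell$ and drop it from $d,n,\rho,V$. Fix a point $x=Va$ of $\mathcal X_\ell$, and let $A\in\mathbb R^{d\times(n-1)}$ contain the coefficient vectors of the other points of $\mathcal X_\ell$.

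After rotating $U_\ell$, the $b$th column of $V$ is $\sigma_be_b$, where the $e_b$ with $\sigma_b>0$ are orthonormal and $e_b=0$ otherwise. For $v\in\mathbb R^p$ write $v_b=\langle v,e_b\rangle$ and $v_B=(v_b)_{b\in B}$. For coefficient vectors, subscripts denote ordinary coordinates. Partition $[d]$ into the levels

$$B_0=\{b:\sigma_b^2\le2\},\qquad B_j=\{b:2^j<\sigma_b^2\le2^{j+1}\},\quad j\ge1,$$

and let $B_-=\{b:\sigma_b^2<1/2\}\subset B_0$.

**Lemma 1.** *It is likely that $1/2\le\|x\|\lesssim1$ and $\|V^Tx\|\ge1/4$.*

*Proof.* This is immediate if $V$ has no exceptional value. Otherwise (10) holds. By (11), $\|V\|_F^2\le2d$, so (8) gives the upper bound. It also gives $\|a_{B_-}\|\lesssim\delta+\sqrt{\tau/d}\lesssim\Omega$. Hence $\|a_{B_-}\|\le1/2$, which implies both lower bounds. ∎

### B. Points from other subspaces

Define the seminorm

$$\|v\|_*=\Big(\sum_{j\ge0}2^j\|v_{B_j}\|^2\Big)^{1/2}+\sum_{j\ge1}2^{j/2}\max_{T\subset B_j,\ |T|\le\lceil\tau\rceil}\|v_T\|.$$

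**Lemma 2.** *For $x'=V_ka'\in\mathcal X_k$, $k\ne\ell$, it is likely that $\|x'\|_*\lesssim\Omega$.*

*Proof.* Let $w_b=\|V_k^Te_b\|^2\le s$ and $F^2=\sum_j2^j\sum_{b\in B_j}w_b$. The indices outside $B_-$ contribute to $F^2$ at most

$$2\sum_b\sigma_b^2w_b=2\|V_k^TV\|_F^2\le2\omega^2d_k.$$

The indices in $B_-$ contribute at most the sum of the $|B_-|$ largest squared singular values of $V_k$. By (11), this is at most $8\delta^2d_{\min}$. Hence $F\lesssim\omega\sqrt{d_k}$.

The first term of $\|x'\|_*$ equals $\|Ma'\|$ for a matrix with $\|M\|_F=F$ and $\|M\|\lesssim F\wedge s$. By (8), it is likely $O(\Omega)$.

The second term vanishes unless $s>2$, so we may use (10). By Cauchy–Schwarz and $\mathrm E(x_b')^4\le3w_b^2/d_k^2$,

$$\mathrm E\max_{T\subset B_j,\,|T|\le\lceil\tau\rceil}\|x'_T\|^4\le\lceil\tau\rceil\sum_{b\in B_j}\mathrm E(x'_b)^4\lesssim\frac{\tau s\,2^{-j}F^2}{d_k^2}.$$

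Only levels with $2^j<s$ occur. The mean of the second term is therefore at most a constant times

$$\sum_{j\ge1:\,2^j<s}\frac{(\tau s\,2^jF^2)^{1/4}}{\sqrt{d_k}}\lesssim\frac{(\sqrt\tau\,sF)^{1/2}}{\sqrt{d_k}}\le\frac{F+s\sqrt\tau}{\sqrt{d_k}}\lesssim\Omega.$$

As a function of $a'$, this term has Lipschitz constant at most $(\sum_{j\ge 1:\,2^j<s}2^j)^{1/2}\|V_k\|\lesssim s$. Concentration adds $O(s\sqrt{\tau/d_k})=O(\Omega)$. ∎

### C. Delocalization of the residual

Put $\mu=c_0(1\wedge\sqrt{\log\rho/(4d)})$, and let $\mathcal E$ be the event

$$\|A^Tw\|_\infty\ge\mu\|w\|\quad\text{for all }w\in\mathbb R^d.$$

This is the inradius bound used in [5]. We verify it for all $\rho\ge\rho_0$.

By the $\epsilon$-net theorem [16], $n'\ge\max(v,8/\epsilon)$ independent samples meet every set of measure at least $\epsilon$ in a class of VC dimension $v$, except with probability $2(2en'/v)^v2^{-\epsilon n'/2}$. Half-spaces have $v=d+1$. By (9), every cap $\{\langle\cdot,w\rangle\ge\mu\}$ with unit $w$ has measure at least $\rho^{-1/4}/2$. Thus, for large $\rho_0$,

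$$\mathrm P[\mathcal E^c]\le2(2e\rho)^{2d}2^{-\rho^{3/4}d/4}\le e^{-\sqrt\rho\,d}.\tag{12}$$

On $\mathcal E$, linear programming duality gives $z^0$ with $Az^0=a$ and $\|z^0\|_1\le1/\mu$. "Likely on $\mathcal E$" will mean that the statement holds on the intersection of $\mathcal E$ with a likely event.

For $\lambda>0$, let $z$ minimize

$$\tfrac12\sum_b\sigma_b^2(a-Az)_b^2+\lambda\|z\|_1,\tag{13}$$

and let $r=r(\lambda)=x-VAz$. This residual is unique: it is the Euclidean projection of $x$ onto $\{v:\|A^TV^Tv\|_\infty\le\lambda\}$. The optimality conditions are

$$\|A^TV^Tr\|_\infty\le\lambda,\qquad\langle r,x-r\rangle=\lambda\|z\|_1.\tag{14}$$

**Lemma 3.** *Suppose that $\tau\le cd$, and fix $J\subset[d]$ with $|J|\ge d/2$. It is likely that every $z$ with $\|z\|_1\le1/\mu$ satisfies $\|z\|\lesssim1+\|(Az)_J\|$.*

*Proof.* Since $\log\rho\le\tau$, we have $\mu^2=c_0^2\log\rho/(4d)$. Write the columns of $A$ as $g_i/\|g_i\|$ with $g_i$ standard Gaussian. It is likely that all $\|g_i\|/\sqrt d$ lie in $[1/2,2]$. Put $\tilde z_i=\sqrt d\,z_i/\|g_i\|$. Then $(Az)_J=\Gamma\tilde z/\sqrt d$, where $\Gamma$ is a standard Gaussian matrix with $|J|$ rows.

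Let $D$ be a large constant and $h=4/(D\mu)^2$. If $\|\tilde z\|\ge D$, then $\tilde z/\|\tilde z\|$ lies in

$$\mathcal T=\{v:\|v\|=1,\ \|v\|_1^2\le h\}.$$

This set is empty if $h<1$. Otherwise its Gaussian width satisfies [17]

$$w(\mathcal T)\lesssim\sqrt{h\log(2\rho d/h)}\lesssim\sqrt{d\log D}/D.$$

Choose $D$ so that $w(\mathcal T)\le\sqrt d/8$.

Gordon's theorem [18] gives $\min_{v\in\mathcal T}\|\Gamma v\|\ge\sqrt{|J|-1}-w(\mathcal T)-t$ with probability at least $1-e^{-t^2/2}$. Taking $t=\sqrt d/4$, it is likely that this minimum is at least $\sqrt d/4$. Hence $\|\tilde z\|\le\max(D,4\|(Az)_J\|)$. ∎

**Lemma 4.** *Fix $\lambda$, $j$, and $B\subset B_j$. It is likely on $\mathcal E$ that*

$$\|r_B\|^2\lesssim2^j(|B|+\tau)/d.$$

*Proof.* If $|B|+\tau\ge cd$, use $\|r\|\le\|x\|$ and Lemma 1. Otherwise let $B'$ be the union of $B$ and a fixed set of $\lceil\tau\rceil$ indices from $B_0$. Then $\sigma_b^2\le2^{j+1}$ on $B'$, and $J=[d]\setminus(B'\cup B_-)$ has at least $d/2$ elements.

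Delete the terms with $b\in B'$ from (13), and let $z'$ be the minimizer of least Euclidean norm of the resulting objective. Adding the inequalities that express the optimality of $z$ and of $z'$ gives

$$\|r_{B'}\|^2\le\sum_{b\in B'}\sigma_b^2(a-Az')_b^2\le2^{j+1}\|(a-Az')_{B'}\|^2.\tag{15}$$

Comparing $z'$ with $z^0$ yields $\|z'\|_1\le1/\mu$. Comparing it with $0$ yields $\|(a-Az')_J\|\le\sqrt2\|x\|$. By Lemmas 1 and 3, $\|z'\|\lesssim1$ is likely on $\mathcal E$. By (8), it is also likely that the restrictions to $B'$ of $a$ and of all columns of $A$ have squared norms $O(|B'|/d)$.

Now condition on all coordinates outside $B'$ of these $n$ vectors. This determines $z'$ and the norms of the restrictions. Their directions remain independent and uniform in $\mathbb R^{|B'|}$. A uniform unit vector $\theta$ in this space satisfies $\mathrm Ee^{\langle u,\theta\rangle}\le e^{\|u\|^2/(2|B'|)}$.

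Consequently, when the two norm bounds hold, $(a-Az')_{B'}$ is conditionally subgaussian with variance proxy $O(1/d)$. Its squared norm is then likely $O((|B'|+\tau)/d)$. Insert this in (15). ∎

Put $\beta=1\wedge\sqrt{\tau/d}$.

**Lemma 5.** *For fixed $\lambda$ and $v\in\mathbb R^p$, it is likely on $\mathcal E$ that $|\langle v,r\rangle|\lesssim\beta\|v\|_*$.*

*Proof.* Cauchy–Schwarz gives the bound with $1$ in place of $\beta$. It remains to prove it with $\sqrt{\tau/d}$.

Order each level by decreasing $|v_b|$, and apply Lemma 4 to every initial segment of every level. There are $d\le N$ such segments. Let $T_j$ consist of the first $\lceil\tau\rceil$ indices of $B_j$, or all of $B_j$ if it is smaller, and put $T=\bigcup_jT_j$. Then

$$\sum_{b\in T}|v_br_b|\lesssim\sqrt{\tau/d}\,\sum_{j\ge0}2^{j/2}\|v_{T_j}\|\le\sqrt{\tau/d}\,\|v\|_*.$$

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the values $v_b^2$ on $B_j$, followed by zeros. Summation by parts gives

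$$\sum_{b\in B_j\setminus T_j}v_b^2r_b^2\lesssim\frac{2^j}{d}\sum_{t>\lceil\tau\rceil}t(\alpha_t-\alpha_{t+1})\le\frac{2^j}{d}\|v_{B_j}\|^2.$$

Negating the $b$th coordinate of $a$ and the $b$th row of $A$ preserves their joint law and the objective (13). It negates $r_b$ and leaves the other coordinates of $r$ unchanged. Given their moduli, the $r_b$ therefore have independent uniform signs. By Hoeffding's inequality, it is likely that

$$\Big|\sum_{b\notin T}v_br_b\Big|\lesssim\Big(\tau\sum_{b\notin T}v_b^2r_b^2\Big)^{1/2}.$$

The last three displays prove the claim. ∎

### D. The certificate

Since $\log\rho_{\min}\le\log\rho\le\tau$, condition (4) implies

$$\beta\Omega\le c\gamma\big(1\wedge\sqrt{\log\rho/d}\big)\le2c\gamma\mu/c_0.\tag{16}$$

*The case $\eta>0$.* Let $\lambda_0=\eta\mu/8$. On $\mathcal E$, (14) gives $\|V^Tr(\lambda_0)\|\le\eta/8$. The part of $r(\lambda_0)$ outside $B_-$ thus has norm less than $\eta/4$. If $B_-\ne\emptyset$, Lemma 4 and (10) bound the norm of the remaining part by $C(\delta+\sqrt{\tau/d})\lesssim\Omega$, hence by $\eta/4$. Therefore $\|r(\lambda_0)\|<\eta\|x\|$.

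By Lemma 1, applied to all points of $\mathcal X_\ell$, we have $r(\lambda_1)=x$ for a large constant $\lambda_1$. Projections onto convex sets are nonexpansive, so rescaling gives

$$\|r(\lambda)-r(\lambda')\|\le2\|x\|(\lambda-\lambda')/\lambda,\qquad0<\lambda'\le\lambda.\tag{17}$$

By continuity, some $\lambda\in[\lambda_0,\lambda_1]$ satisfies $\|r(\lambda)\|=\eta\|x\|$.

Cover $[\lambda_0,\lambda_1]$ by a geometric grid of ratio $1+1/N$. It has $O(N\log N)$ points, because $\lambda_0\gtrsim N^{-3/2}$. Each data point $x'\notin\mathcal X_\ell$ is independent of $(a,A)$, so Lemma 5 applies with $v=x'$ at every grid point. By (17), Lemma 2, and (16), it is likely on $\mathcal E$ that

$$|\langle x',r(\lambda)\rangle|\le C\beta\Omega<\lambda_0\tag{18}$$

for all such $x'$ and all $\lambda\in[\lambda_0,\lambda_1]$.

Take $\lambda$ with $\|r\|=\eta\|x\|$. The minimizer $z$ of (13), extended by zeros, is feasible for (2). For any feasible $\hat z$, (14) and (18) give

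$$\lambda\|\hat z\|_1\ge\langle r,X\hat z\rangle\ge\langle r,x\rangle-\|r\|^2=\lambda\|z\|_1.$$

The first inequality is strict if $\hat z$ uses a point outside $\mathcal X_\ell$. So no solution of (2) does.

*The case $\eta=0$.* Here we follow [5]. Condition (4) forces $\sigma_*>0$. Let $w$ be the maximizer of least Euclidean norm of $\langle a,w\rangle$ subject to $\|A^Tw\|_\infty\le1$. Its direction is uniform by rotational invariance, and $\|w\|\le1/\mu$ on $\mathcal E$.

Put $\nu=\sum_b(w_b/\sigma_b)e_b$, so that $V^T\nu=w$. By (8), Lemma 2, and (16), it is likely on $\mathcal E$ that

$$|\langle x',\nu\rangle|\le C\beta\|x'\|_*/(\sigma_*\mu)<1\qquad\text{for all }x'\notin\mathcal X_\ell.$$

Every feasible $\hat z$ then satisfies

$$\|\hat z\|_1\ge\langle\nu,x\rangle=\min\{\|z\|_1:Az=a\},$$

with strict inequality if it uses a point outside $\mathcal X_\ell$.

In both cases, a union bound over the $N$ points and (12) complete the proof. ∎

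## VI. Proof of Theorem 2

Lemmas 1 and 2 make no use of $\rho$, so they apply. Fix $x=Va\in\mathcal X_\ell$. For a data point $x'\notin\mathcal X_\ell$ we have $\|V^Tx'\|\le\sqrt2\|x'\|_*$. By (8), Lemma 2, and (5), it is likely that

$$|\langle x',x\rangle|\lesssim\beta\Omega\le c\big(1\wedge\sqrt{\log(n/q)/d}\big).\tag{19}$$

Condition on $a$ with $\|V^Tx\|\ge1/4$, and apply (9) with $t=\frac12\log(n/q)$. Each other point $x''$ of $\mathcal X_\ell$ independently satisfies

$$|\langle x'',x\rangle|\ge\frac{c_0}{4}\big(1\wedge\sqrt{t/d}\big)\tag{20}$$

with probability at least $\sqrt{q/n}$. The expected number of such points is at least $\frac56\sqrt{nq}\ge2q$. By the Chernoff bound there are at least $q$ of them, except with probability $e^{-\sqrt{nq}/10}$.

For small $c$, the lower bound (20) exceeds the upper bound (19). All selected neighbors of $x$ then lie in $\mathcal X_\ell$. A union bound over $x$ finishes the proof. ∎

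## VII. Proof of Theorem 3

*(a)* Polarization gives $\mathrm E(u^T(\Phi^T\Phi-I)v)^2\le K/p$ for unit vectors $u,v$. Summing over matrix entries and over the pairs $(k,\ell)$ in (3) yields

$$\mathrm E\delta^2\le\frac{KL^2d_{\max}^2}{d_{\min}\,p}.$$

Apply Markov's inequality and $\Omega\le2\omega\sqrt\tau$. Then apply Theorem 1 or 2 conditionally on $\Phi$.

*(b)* We use the following moment inequality [19, Thm. 15.5]. Let $f$ be a function of independent variables, and let $f^{(i)}$ result from resampling the $i$th. Put $\mathcal V=\sum_i\mathrm E'(f-f^{(i)})_+^2$, where $\mathrm E'$ averages over the resampled variables. Then

$$\|(f-\mathrm Ef)_+\|_{L^t}\le\sqrt{3t}\,\|\sqrt{\mathcal V}\|_{L^t},\qquad t\ge2.\tag{21}$$

Let $U$ be an orthonormal basis of $S_k+S_\ell$, with $D\le2d_{\max}$ columns and with rows $u_i^T$. Let $\varphi_i$ be the columns of $\Phi$, and put

$$g=\|\Phi U\|,\qquad W=U^T\Phi^T\Phi U-I=\sum_{i\ne j}\langle\varphi_i,\varphi_j\rangle u_iu_j^T,\qquad f=\|W\|_F.$$

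The matrix $\Phi U=\sum_i\varphi_iu_i^T$ is a sum of independent centered matrices of norm at most $1$. Its two variance matrices are $I_D$ and $(D/p)I_p$. Their larger norm $v$ lies in $[1,2]$, since (7) implies $p\ge d_{\max}$, and their total trace is $2D$. The intrinsic-dimension Bernstein inequality [20, Sec. 7.3] gives

$$\mathrm Eg\lesssim\sqrt{v\log(1+2D/v)}+\log(1+2D/v)\lesssim\log(2D).$$

If $w$ is a top right singular vector of $\Phi U$, then $g-g^{(i)}\le2|\langle u_i,w\rangle|$. So $\mathcal V\le4$ for $g$, and (21) gives $\|g\|_{L^t}\lesssim\log(2D)+\sqrt t$.

Next, expanding the square shows that

$$\mathrm Ef^2=\frac1p\sum_{i\ne j}\big(\|u_i\|^2\|u_j\|^2+\langle u_i,u_j\rangle^2\big)\le\frac{2D^2}{p}.$$

Let $M=W/f$, with $M=0$ if $f=0$. If $\varphi_i'$ denotes the resampled column, then

$$f-f^{(i)}\le2\big\langle\varphi_i-\varphi_i',(\Phi U-\varphi_iu_i^T)Mu_i\big\rangle\le4(g+1)\|Mu_i\|.$$

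Since $\sum_i\|Mu_i\|^2\le1$, we have $\mathcal V\le16(g+1)^2$ for $f$.

Take $t$ to be a large multiple of $\tau$, and write $\Lambda=\sqrt\tau+\log d_{\max}$. By (21), Markov's inequality, and (3), it is likely that

$$s\lesssim\Lambda^2,\qquad\Omega\lesssim\mathrm{aff}_{\max}+\frac{d_{\max}}{\sqrt{d_{\min}\,p}}+\frac{\sqrt\tau\,\Lambda^2}{\sqrt{d_{\min}}}.\tag{22}$$

By (6), the last term is at most a small multiple of $\eta/\sqrt\tau\le R$. Thus (7) implies (4), respectively (5). ∎

## VIII. Proof of Theorem 4

*(a)* The hypotheses force $N$ to be large and $p\le d\tau$. By (22), it is likely that $\Omega\le c$, so the lemmas of Section V apply. Each of the finitely many estimates below fails with an arbitrarily small constant probability.

Fix $x=Va\in\mathcal X_1$. The matrix $VV^T$ is diagonal with integer entries. We may therefore take the nonzero $e_b$ to be standard basis vectors, and $\sigma_b=0$ on $B_-$.

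For TSC let $v=x$. For SSC let $v=r(\lambda)$, where $\lambda\in[\lambda_0,\lambda_1]$ is the smallest value with $\|r(\lambda)\|=\eta\|x\|$. It exists by Section V-D, since now $r_{B_-}=0$. In both cases $v$ depends only on $\mathcal X_1$, and

$$\|v\|\gtrsim\eta,\qquad\max_bv_b^2\lesssim\Lambda^4/d.$$

For TSC, the second bound follows from $\max_ba_b^2\lesssim(\tau+\log d)/d$ and $s\lesssim\Lambda^2$. For SSC it follows from Lemma 4 for singletons on the grid, together with (17).

Given $v$, the quantity $\|V_2^Tv\|^2$ is a sum of $d$ independent, uniformly chosen squared coordinates of $v$. Its mean is $d\|v\|^2/p$. The ratio of its variance to its squared mean is $O(p\Lambda^4/(d^2\eta^2))$, which is small by (6). Chebyshev's inequality and (9), with $t=\frac12\log n$, give

$$\max_{x'\in\mathcal X_2}|\langle x',v\rangle|\gtrsim\|v\|\sqrt{\tau/p}.\tag{23}$$

Furthermore, $\mathrm E\|V^Tx\|^2\le1+d/p$, so we may assume $\|V^Tx\|\lesssim1$. The inner products $\xi_i$ of $x$ with the other points of $\mathcal X_1$ are then conditionally subgaussian with variance proxy $O(1/d)$.

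For TSC, Markov's inequality shows that fewer than $q$ of the $|\xi_i|$ exceed $C\sqrt{\log(n/q)/d}$. The lower bound (23) exceeds this level, so a point of $\mathcal X_2$ is selected.

For SSC, let $z$ minimize (13) at the chosen $\lambda$. Comparison with $z^0$ and with $0$, followed by Lemma 3, gives $\|z\|\lesssim1$. Put $t=C\sqrt{\log\rho/d}$. Since $\|r\|\le\|x\|/2$,

$$\tfrac18\le\langle x,x-r\rangle=\sum_iz_i\xi_i\le t\|z\|_1+\|z\|\Big(\sum_i(|\xi_i|-t)_+^2\Big)^{1/2}.$$

The last sum has conditional mean $O(\rho e^{-cdt^2})$, which is arbitrarily small for large $C$. Hence $\|z\|_1\gtrsim1/t$, and (14) gives $\lambda\lesssim t\|r\|$. By (23) and the upper bound on $p$, some $x'\in\mathcal X_2$ has $|\langle x',r\rangle|>\lambda$.

Thus $z$ violates the optimality conditions of (2), which require the points in its support to have maximal absolute inner product with the residual. But $z$ is optimal among feasible vectors supported on $\mathcal X_1$. Every solution of (2) therefore uses $\mathcal X_2$.

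*(b)* Let $m=2d$, and let $S_2$ be spanned by the last $d$ standard basis vectors. Choose a unit vector $u\in\mathbb R^d$ whose entries have distinct moduli. For small $\theta>0$, define

$$U_1a=\big(a-(1-\cos\theta)\langle u,a\rangle u,\ \ \sin\theta\,\langle u,a\rangle,\ 0,\dots,0\big).$$

This is an isometry, and $\mathrm{aff}_{\max}=\sin\theta/\sqrt d$. Let $H$ consist of the first $d$ columns of $\Phi$, and let $\varphi$ be the next column. Then

$$V_1a=Ha+\langle u,a\rangle v_\theta,\qquad v_\theta=\sin\theta\,\varphi-(1-\cos\theta)Hu.$$

With probability at least $1-e^{-d(d-1)/(2p)}-d/p$, two columns of $H$ occupy the same row and none occupies the row of $\varphi$. Fix such a $\Phi$. Then $h=\operatorname{rank}H<d$ and $v_\theta\notin\operatorname{range}H$. The kernel of $H$ contains a sum or difference of two standard basis vectors, which is not orthogonal to $u$. So $a\mapsto(Ha,\langle u,a\rangle)$ maps onto $\operatorname{range}H\times\mathbb R$.

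A representation of $x=V_1a$ by the other points of $\mathcal X_1$ must satisfy

$$HAz=Ha,\qquad\langle u,Az\rangle=\langle u,a\rangle.\tag{24}$$

Let $m_1$ be the least $\ell_1$-norm under both constraints, and $m_0$ the least under the first alone. Neither depends on $\theta$.

We claim that $m_0<m_1$ almost surely. The columns of $HA$ have a density on $\operatorname{range}H$, so no $h+1$ of them, with any signs, lie on an affine hyperplane of that space. By complementary slackness, every minimizer for $m_0$ has at most $h$ nonzero entries. If it satisfied both equations in (24), then $h+1$ of the vectors $(Ha_i,\langle u,a_i\rangle)$ would be linearly dependent, where $a_i$ ranges over $a$ and the columns of $A$. This has probability zero, which proves the claim.

A minimizer $z$ for $m_0$ leaves the residual $\langle u,a-Az\rangle v_\theta$. The vector $\varphi$ is a linear combination of points of $\mathcal X_2$. By the surjectivity noted above, $Hu$ is a linear combination of points of $\mathcal X_1\setminus\{x\}$. Both sets of coefficients can be chosen independently of $\theta$.

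Hence (2) with $\eta=0$ has a feasible vector of $\ell_1$-norm at most $m_0+Q\theta$, where $Q$ is almost surely finite and does not depend on $\theta$. Choose $\theta\le\varepsilon$ so small that $m_0+Q\theta<m_1$ outside an event of probability $\varepsilon$. Every solution of (2) then uses a point of $\mathcal X_2$. ∎
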